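\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\SK}{S_{\rm KKT}}

\begin{document}

\title{\bf Sharp Bounds on the Branching of Isolated KKT Points in Parametric Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how far the equivalence between the Aubin property and strong regularity of KKT systems extends beyond local minimizers and beyond $\mathcal C^2$-cone reducible data. We assume that the KKT solution mapping has the Aubin property and that nearby KKT points are isolated. The second condition follows from the first under the parabolic regularity assumption of Mordukhovich, Tang, and Wang. Let $\kappa$ bound the calmness modulus of the primal solution under tilts, and let $-\rho$ bound the Hessian of the Lagrangian from below. We prove that $\kappa\rho<5/3$ forces strong regularity in every dimension, and that $5/3$ cannot be increased. For $\kappa\rho\ge1$, the largest possible number of nearby KKT points is exactly one less than the maximal size of a spherical code in $\R^n$ with inner products at most $(\kappa\rho-3)/(\kappa\rho+1)$, in two settings. The first is $n\le3$. The second allows any $n$ but requires a twice epi-differentiable outer function and a disconnected cone of second-order descent directions. At $\kappa\rho=7$ this number is the kissing number minus one. Finally, strong regularity holds with no bound on $\kappa\rho$ if the $B$-subdifferential of the proximal mapping has the extremal element postulated by the same authors.
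\end{abstract}

\section{Introduction}

The subject of this paper is the {\em composite optimization} problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ h(x)+g(F(x)),
\end{equation}
with $\mathcal C^2$-smooth $h\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ and with a proper, lower semicontinuous (l.s.c.), convex function $g$. Put $L(x,u):=h(x)+\la u,F(x)\ra$. Tilting the objective by $a\in\R^n$ and shifting $F$ by $b\in\R^m$ gives the {\em perturbed KKT system}
\begin{equation}\label{kkt}
\nabla_xL(x,u)=a,\qquad u\in\partial g(F(x)+b),
\end{equation}
whose solution set is denoted by $\SK(a,b)$. We fix $(\bar x,\bar u)\in\SK(0,0)$, where $\bar x$ need not be a local minimizer.

Robinson's {\em strong regularity} \cite{Rob} means that $\SK$ is locally single-valued and Lipschitz continuous. The {\em Aubin property} asks for Lipschitzian behavior only and allows several solutions. Dontchev and Rockafellar \cite{DR96} proved that the two notions agree for polyhedral constraints. Mordukhovich, Tang, and Wang \cite[Theorems~5.1 and 5.2]{MTW} obtained the equivalence for \eqref{prob} at {\em local minimizers}, when $g$ either is $\mathcal C^2$-cone reducible or satisfies their assumptions (A1) and (A2), which are recalled in Section~\ref{tools}. Ma and Sun \cite{MS} proved it at all KKT points of programs with $\mathcal C^2$-cone reducible constraints. Criteria in terms of quadratic bundles are given in \cite{GO}.

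The equivalence fails in general. Kummer found a piecewise quadratic counterexample (see \cite{KK}), and \cite[Section~5]{MS} contains semialgebraic ones with any finite number of branches. For definable prox-regular functions, Ouyang and Milzarek \cite{OM} showed that branching is decided by the Euler characteristic of the set of directions of negative curvature. These results are qualitative. They do not say how far from convexity a problem must be before its KKT points can branch, or how many branches can then occur.

We address both questions in terms of one scale-invariant number $\kappa\rho$. Here $\nabla^2_{xx}L(\bar x,\bar u)\succeq-\rho I$, and $\kappa$ bounds the calmness modulus of $x$ under tilts; the Aubin modulus of $\SK$ is one possible choice of $\kappa$. Suppose that the Aubin property holds and that nearby KKT points are isolated, which is then automatic under (A1). We prove the following.
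\begin{itemize}
\item If $\kappa\rho<5/3$, then $(\bar x,\bar u)$ is strongly regular. The constant is optimal for every $n\ge2$, already for piecewise linear-quadratic $g$ (Theorem~\ref{thm1}).
\item If $\kappa\rho\le\theta$ with $\theta\ge1$, and if either $n\le3$ or the point is of mountain-pass type (Definition~\ref{def}), then there are at most $M\big(n,\frac{\theta-3}{\theta+1}\big)-1$ nearby KKT points. Here $M(n,s)$ is the maximal number of unit vectors in $\R^n$ with pairwise inner products at most $s$. The bound is attained for all $n$ and $\theta$ (Theorem~\ref{thm2}).
\item Under (A2), strong regularity holds for every value of $\kappa\rho$ (Theorem~\ref{thm3}). Thus local minimality can be deleted from this implication of \cite[Theorem~5.2]{MTW}, whereas (A2) then cannot.
\end{itemize}

Several tools are borrowed. Combining Fusek's theorem \cite{Fus} with degree theory follows \cite{MTW,MS}. The passage to the Moreau envelope of a second-order model and to its negative set appears, for definable functions, in \cite{OM}. Constancy of the Morse index is a theorem of Guerra and Tione \cite{GT}. Our cup product computation adapts the Lusternik--Schnirelmann argument in Farber's form \cite{Far}. The nearest quantitative result that we know is \cite{KLT}: a mapping of bounded length distortion whose ratio of constants is below $2$ is a local homeomorphism. That result does not involve a gradient structure.

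Section~\ref{tools} collects the assumptions and the cited results. Section~\ref{models} expresses the number of KKT points through the homology of a descent set and studies the geometry of this set. Section~\ref{codes} builds the extremal problems. Section~\ref{main} contains the main theorems, and Section~\ref{concl} lists what remains open.

We follow the notation of \cite{RW}. Norms are Euclidean, $\#$ denotes cardinality, and $A^\dagger$ is the Moore--Penrose inverse. Singular homology and cohomology have coefficients in $\mathbb Z_2$. Throughout,
\[
\bar y:=F(\bar x),\quad \bar z:=\bar y+\bar u,\quad H:=\nabla^2_{xx}L(\bar x,\bar u),\quad A:=\nabla F(\bar x),\quad P:=\Prox_g .
\]

\section{Basic Tools of Variational Analysis and Topology}\label{tools}

The mapping $\SK$ has the {\em Aubin property} at the origin for $(\bar x,\bar u)$ if there is $\ell\ge0$ with
\[
\operatorname{dist}\big((x,u),\SK(p')\big)\le\ell\|p-p'\|
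\]
for all $p,p'$ near $0$ and all $(x,u)\in\SK(p)$ near $(\bar x,\bar u)$. The infimum of such $\ell$ is denoted by $\operatorname{lip}\SK$. Strong regularity is equivalent to the Aubin property together with local single-valuedness \cite[Chapter~3]{DR14}.

The function $g$ is {\em twice epi-differentiable} at $y$ for $u\in\partial g(y)$ if the quotients
\[
d\mapsto2\tau^{-2}\big(g(y+\tau d)-g(y)-\tau\la u,d\ra\big)
\]
epi-converge as $\tau\downarrow0$. Their limit is the second subderivative $d^2g(y,u)$. We write $\partial_BP$ for the $B$-subdifferential of $P$ and $\mathcal JP$ for its convex hull; both consist of symmetric positive semidefinite matrices. The first two assumptions below come from \cite{MTW}.

\medskip
{\bf(A1)} At all $(y,u)\in\gph\partial g$ with $y$ near $\bar y$, the function $g$ is parabolically regular and is parabolically epi-differentiable in every critical direction.

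{\bf(A2)} There is $\overline W\in\partial_BP(\bar z)$ such that every vector $y=Vd$ with $V\in\mathcal JP(\bar z)$ and $d\in\R^m$ lies in $\rge\overline W$ and satisfies $\la y,\overline W^\dagger y\ra\le\la y,d\ra$.

{\bf(I)} Every $(x,u)\in\SK(a,b)$ with $(a,b,x,u)$ near $(0,0,\bar x,\bar u)$ is an isolated point of $\SK(a,b)$.

\medskip
We use (A1) only because it implies twice epi-differentiability at the same pairs $(y,u)$; see \cite[Theorem~3.8]{MoS} and \cite[Proposition~3.2]{MTW2}. Convex piecewise linear-quadratic functions satisfy (A1) by \cite[13.61 and 13.67]{RW}. Note that (I) is necessary for strong regularity.

\begin{definition}\label{def}
{\bf(i)} The {\sc branching number} of $(\bar x,\bar u)$ is
\[
\mu:=\lim_{\varepsilon\downarrow0}\ \sup_{\|(a,b)\|\le\varepsilon}\#\big(\SK(a,b)\cap\mathbb B((\bar x,\bar u),\varepsilon)\big).
\]

{\bf(ii)} Positive numbers $\kappa,\rho$ are {\sc admissible} if $H\succeq-\rho I$ and
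\[
\limsup\frac{\|x-\bar x\|}{\|a\|}\le\kappa\quad\text{as }(x,u,a)\to(\bar x,\bar u,0)\text{ with }a\ne0,\ (x,u)\in\SK(a,0).
\]

{\bf(iii)} The point $(\bar x,\bar u)$ is of {\sc mountain-pass type} if $g$ is twice epi-differentiable at $\bar y$ for $\bar u$ and the cone of second-order descent directions
\[
\mathcal D:=\big\{d\ \big|\ \la Hd,d\ra+d^2g(\bar y,\bar u)(Ad)<0\big\}
\]
has at least two path components.
\end{definition}

Under the Aubin property, strong regularity means $\mu=1$. If (I) holds as well, then $(\bar x,\bar u)$ is the only nearby point of $\SK(0,0)$. Hence every positive $\kappa\ge\operatorname{lip}\SK$ satisfies the condition in (ii).

We say that a mapping $G$ from a connected open set $\Omega\subset\R^N$ to $\R^N$ has {\em property} (R) if it is Lipschitz continuous, has discrete fibers, and is metrically regular with one constant $\ell$. The last condition means that $\operatorname{dist}(w,G^{-1}(v))\le\ell\|G(w)-v\|$ for $(w,v)$ near any point of $\gph G$.

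\begin{lemma}\label{deg}
Let $G$ have property {\rm(R)} on $\Omega$.

{\bf(i)} If $D$ is open and bounded, $\operatorname{cl}D\subset\Omega$, and $v\notin G(\operatorname{bd}D)$, then $\#(G^{-1}(v)\cap D)\le|\deg(G,D,v)|$. Equality holds for almost all such $v$.

{\bf(ii)} If $G=\nabla f$, then there is an integer $j$, called the index of $f$, such that almost everywhere $\nabla^2f$ has exactly $j$ negative eigenvalues and none in $(-1/\ell,1/\ell)$.
\end{lemma}
\begin{proof}
Metric regularity makes $G$ open and bounds the singular values of $\nabla G$ from below by $1/\ell$. By the \v Cernavski\u\i--V\"ais\"al\"a theorem \cite{Vai}, the local degrees of a discrete open mapping on a connected set are nonzero and have one sign. At points of differentiability they equal $\operatorname{sgn}\det\nabla G$. The remaining points form a null set, whose image is null. This proves (i).

It also shows that $\det\nabla G$ has one sign and is bounded away from zero. By \cite[Theorem~1.1]{GT}, the Hessian of a $\mathcal C^{1,1}$ function with this property on a connected open set has an almost everywhere constant index. This gives (ii).
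\end{proof}

The next lemma records the second deformation theorem and a special case of the Morse relations \cite[Chapter~I, Sections~3 and 4]{Cha}.

\begin{lemma}\label{morse}
Let $f\in\mathcal C^{1,1}(\R^n)$ satisfy the Palais--Smale condition and have finitely many critical points.

{\bf(i)} If no critical value exceeds $c$, then $\{f\le c\}$ is a deformation retract of $\R^n$.

{\bf(ii)} Suppose that $f$ has $k$ critical points, that near each of them $f$ is a nondegenerate quadratic polynomial of index $j$, and that all critical values exceed $c$. Then $H_q(\R^n,\{f\le c\})$ has dimension $k$ for $q=j$ and vanishes otherwise.
\end{lemma}

We also use standard facts on Moreau envelopes. Let $\varphi$ be proper and l.s.c., let $\varphi+\frac\rho2\|\cdot\|^2$ be convex, and let $0<\lambda<1/\rho$. Then $e_\lambda\varphi(z):=\min_x\{\varphi(x)+\|x-z\|^2/(2\lambda)\}$ has a Lipschitzian gradient,
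\begin{equation}\label{env}
\gph\nabla e_\lambda\varphi=\{(x+\lambda a,a)\mid a\in\partial\varphi(x)\},
\end{equation}
and both of the following functions are convex:
\begin{equation}\label{env2}
e_\lambda\varphi+\frac{\rho}{2(1-\lambda\rho)}\|\cdot\|^2,\qquad -e_\lambda\varphi+\frac1{2\lambda}\|\cdot\|^2 .
\end{equation}

Finally, we rewrite \eqref{kkt} as an equation. Put $\bar w:=(\bar x,\bar z)$ and
\[
\Psi(x,z):=\big(\nabla h(x)+\nabla F(x)^T(z-P(z)),\ P(z)-F(x)\big).
\]
The substitution $z=F(x)+b+u$ maps $\SK(a,b)$ bijectively onto $\Psi^{-1}(a,b)$. It and its inverse are locally Lipschitzian in all variables.

\begin{proposition}\label{psi}
Let $\SK$ have the Aubin property at the origin for $(\bar x,\bar u)$.

{\bf(i)} If $g$ is twice epi-differentiable at all pairs of $\gph\partial g$ near $(\bar y,\bar u)$, in particular under {\rm(A1)}, then {\rm(I)} holds.

{\bf(ii)} Under {\rm(I)}, the mapping $\Psi$ has property {\rm(R)} near $\bar w$, and $\mu$ is the absolute value of its local degree at $\bar w$.
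\end{proposition}
\begin{proof}
By the substitution above, $\Psi$ is metrically regular around $\bar w$, and (I) means that its fibers are discrete there. In (i), $P$ and hence $\Psi$ are directionally differentiable near the reference point \cite[Theorem~13.40]{RW}. A Lipschitzian, directionally differentiable, metrically regular mapping between spaces of equal dimension has discrete fibers \cite[Theorem~3.3]{Fus}. This proves (i).

For (ii), apply Lemma~\ref{deg}(i) on a ball $D$ around $\bar w$ whose closure contains no other zero of $\Psi$. The sets $\Psi^{-1}(v)\cap D$ shrink to $\bar w$ as $v\to0$, which gives the formula for $\mu$.
\end{proof}

\section{Second-Order Models and Their Descent Sets}\label{models}

We first replace the KKT system by the gradient of one function on $\R^n$. No differentiability of $P$ is needed, since we take a limit along a subsequence. The resulting model need not be homogeneous.

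\begin{proposition}\label{model}
Assume the Aubin property and {\rm(I)}, and let $\kappa,\rho$ be admissible with $\kappa\rho\ge1$. There is a proper l.s.c.\ function $\varphi_0$ on $\R^n$, with $\varphi_0+\frac\rho2\|\cdot\|^2$ convex, such that for every $\lambda\in(0,1/\rho)$ the envelope $f:=e_\lambda\varphi_0$ has the following properties.

{\bf(i)} We have $f(0)=0$ and $\nabla f(0)=0$. The mapping $\nabla f$ is proper, has property {\rm(R)} on $\R^n$, and has degree $\pm\mu$.

{\bf(ii)} For all $z\in\R^n$ and all $t$ with $-\frac1{\kappa-\lambda}<t<\frac1{\kappa+\lambda}$,
\[
\|\nabla f(z)-tz\|\ge\frac{1-\lambda t-\kappa|t|}{\kappa+\lambda}\,\|z\|,
\]
and the coefficient on the right is positive.

{\bf(iii)} The sets $\{f<0\}$ and $\{\varphi_0<0\}$ are homotopy equivalent.

If $g$ is twice epi-differentiable at $\bar y$ for $\bar u$, then $\{\varphi_0<0\}=\mathcal D$.
\end{proposition}
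\begin{proof}
{\em Step 1: the limiting system.} The convex functions
\[
g_\tau(y):=\tau^{-2}\big(g(\bar y+\tau y)-g(\bar y)-\tau\la\bar u,y\ra\big)
\]
are nonnegative and vanish at $0$. Along some sequence $\tau_k\downarrow0$ they epi-converge to a convex function $g_0$ with the same two properties \cite[Theorem~7.6]{RW}. By Attouch's theorem \cite[12.32 and 12.35]{RW}, the mappings $\Prox_{g_{\tau_k}}=(P(\bar z+\tau_k\cdot)-\bar y)/\tau_k$ converge locally uniformly to $P_0:=\Prox_{g_0}$. Hence $\Psi_k:=\Psi(\bar w+\tau_k\cdot)/\tau_k$ converges locally uniformly to
\[
\Psi_0(x,z):=\big(Hx+A^T(z-P_0(z)),\ P_0(z)-Ax\big).
\]
Let $\ell$ be a constant of metric regularity of $\Psi$. Passing to the limit in the regularity estimate gives
\begin{equation}\label{reg0}
\operatorname{dist}(w,\Psi_0^{-1}(v))\le\ell\|\Psi_0(w)-v\|\quad\text{for all }w,v.
\end{equation}
The same estimate for $\Psi_k$ shows that each point of $\Psi_0^{-1}(v)$ is a limit of points of $\Psi_k^{-1}(v)$. Therefore every fiber of $\Psi_0$ has at most $\mu$ points, $\Psi_0^{-1}(0)=\{0\}$, and
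\begin{equation}\label{calm0}
\Psi_0(x,z)=(a,0)\ \Longrightarrow\ \|x\|\le\kappa\|a\|.
\end{equation}
By \eqref{reg0} we have $\|w\|\le\ell\|\Psi_0(w)\|$, so $\Psi_0$ is proper. Uniform convergence on the unit ball shows that its degree equals the local degree of $\Psi$ at $\bar w$. By Lemma~\ref{deg}(i) and Proposition~\ref{psi}(ii), the largest fiber of $\Psi_0$ has exactly $\mu$ points.

{\em Step 2: elimination of the multiplier.} Put $\varphi_b(x):=\frac12\la Hx,x\ra+g_0(Ax+b)$. Since $\Psi_0$ is onto, $\operatorname{dom}g_0+\rge A=\R^m$. Thus $b+\rge A$ meets the relative interior of $\operatorname{dom}g_0$ for every $b$, and the convex chain rule gives
\[
\partial\varphi_b(x)=Hx+A^T\partial g_0(Ax+b).
\]
For fixed $(x,a,b)$, the vectors $u\in\partial g_0(Ax+b)$ with $Hx+A^Tu=a$ form a convex set. This set is finite by Step~1, so it has at most one element. In view of \eqref{env}, the fiber of $G_b:=\nabla e_\lambda\varphi_b$ over $a$ is therefore in bijection with $\Psi_0^{-1}(a,b)$. By \eqref{reg0}, each $G_b$ has property (R) with constant $\ell+\lambda$.

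If $G_b(z)=a$, then \eqref{reg0} provides $z'$ with $G_0(z')=a$ and $\|z'-z\|\le\ell\|b\|$. As $G_0$ is Lipschitzian, $G_b-G_0$ is bounded on $\R^n$. By \eqref{calm0},
\begin{equation}\label{za}
\|z\|\le(\kappa+\lambda)\|G_0(z)\|.
\end{equation}
So all the $G_b$ are proper and have the same degree. By Lemma~\ref{deg}(i), its absolute value is the size of the largest fiber of each $G_b$, and hence equals $\mu$. Since $\varphi_0(0)=0$ and $0\in\partial\varphi_0(0)$, assertion (i) follows.

To get (ii), write $z=x+\lambda a$ with $a=\nabla f(z)\in\partial\varphi_0(x)$. Then $\nabla f(z)-tz=(1-\lambda t)a-tx$, and it remains to apply \eqref{calm0} and \eqref{za}.

{\em Step 3: the descent sets.} Let $Q:=\Prox_{\lambda\varphi_0}$. Since $\varphi_0\circ Q\le f\le\varphi_0$, we have $\{\varphi_0<0\}\subset\{f<0\}$, and $Q$ maps the second set continuously into the first. For $z'$ on the segment $[z,Q(z)]$,
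\[
f(z')\le\varphi_0(Q(z))+\frac{\|z'-Q(z)\|^2}{2\lambda}\le f(z).
\]
For $x'\in[x,Q(x)]$, convexity of $\varphi_0+\|\cdot-x\|^2/(2\lambda)$ gives $\varphi_0(x')\le\varphi_0(x)$. The straight-line homotopies thus prove (iii). Under twice epi-differentiability, $g_0=\frac12d^2g(\bar y,\bar u)$, which yields the last assertion.
\end{proof}

The branching number can now be read off from the descent set.

\begin{lemma}\label{hom}
Let $f$ have property {\rm(i)} of Proposition~{\rm\ref{model}}, let $\|\nabla f(z)\|\ge c\|z\|$ for all $z$ and some $c>0$, and let $j$ be the index of $f$. If $j=0$, then $\{f<0\}=\emptyset$ and $\mu=1$. If $j\ge1$, then $\{f<0\}\ne\emptyset$, and its reduced homology has dimension $\mu$ in degree $j-1$ and vanishes in all other degrees.
\end{lemma}
\begin{proof}
By Lemma~\ref{deg}, there is $a$ such that $f-\la a,\cdot\ra$ has exactly $\mu$ critical points $z_i$, each with a nonsingular Hessian of index $j$. Let $\chi$ be a smooth cutoff function that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. For large $R$, the function
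\[
f_1(z):=f(z)-\chi(z/R)\la a,z\ra
\]
has the same critical points, because the gradient of its last term is bounded independently of $R$.

Let $q_i$ be the second-order Taylor polynomial of $f_1$ at $z_i$, and set
\[
f_2:=f_1+\sum_i\chi\big((\cdot-z_i)/\varepsilon\big)(q_i-f_1).
\]
On $\mathbb B(z_i,2\varepsilon)$ we have $\|\nabla f_2(z)-\nabla q_i(z)\|\le o(1)\|z-z_i\|$ as $\varepsilon\downarrow0$. So for small $\varepsilon$ no new critical points appear.

Since $f_2=f$ outside a compact set, $f_2$ satisfies the Palais--Smale condition, and $\{f_2\le-T\}=\{f\le-T\}$ for large $T$. The function $f$ has no negative critical values, so its gradient flow deformation retracts $\{f<0\}$ onto $\{f\le-T\}$. By Lemma~\ref{morse}(ii), $H_q(\R^n,\{f<0\})$ has dimension $\mu\ge1$ for $q=j$ and vanishes otherwise. The exact sequence of the pair finishes the proof.
\end{proof}

By Proposition~\ref{model}(iii) and Lemma~\ref{hom}, the index $j$ of $e_\lambda\varphi_0$ does not depend on $\lambda$. Lemma~\ref{hom} also applies to $-e_\lambda\varphi_0$, whose index is $n-j$.

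The following lemma is the source of the sharp constants. It shows that a thin shell carries all the homology of the descent set, and that points of this shell making a small angle can be joined by a segment. For nonzero $x,y$ we write $\cos(x,y):=\la x,y\ra/(\|x\|\|y\|)$.

\begin{lemma}\label{shell}
Let $f\in\mathcal C^{1,1}(\R^n)$ satisfy $f(0)=0$ and $\nabla f(0)=0$, and let $f+\frac r2\|\cdot\|^2$ be convex. Let $0<\alpha\le r$ and $\beta>0$. Suppose that for every compact interval $J\subset(-\alpha,\beta)$ there is $c>0$ with
\[
\|\nabla f(z)-tz\|\ge c\|z\|\quad\text{for all }z\in\R^n,\ t\in J.
\]
Then for every $s>2\,\frac{r-\alpha}{r+\beta}-1$ there are open sets $N\subset X\subset\R^n\setminus\{0\}$ such that:

{\bf(i)} $X$ is homotopy equivalent to $\{f<0\}$, and $H_*(N)\to H_*(X)$ is onto;

{\bf(ii)} $[x,y]\subset X$ whenever $x,y\in N$ and $\cos(x,y)>s$.
\end{lemma}
\begin{proof}
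Choose $-\alpha<t_0<t_1<0<t_2<\beta$ and $\varepsilon>0$ so that
\begin{equation}\label{choice}
(r+t_1)(1+\varepsilon)^2\le(r+t_2)\,\frac{1+s}2 .
\end{equation}
Put $f_t:=f-\frac t2\|\cdot\|^2$ and $X_t:=\{f_t<0\}$, and define
\[
X:=X_{t_2},\qquad N:=X_{t_1}\cap\{1<\|z\|<1+\varepsilon\}.
\]

To verify (ii), take $w\in[x,y]$. Projecting $w$ onto the bisector of $x$ and $y$ gives $\|w\|^2\ge(1+s)/2$. Convexity, the inequality $r+t_1>0$, and \eqref{choice} yield
\[
f(w)+\tfrac r2\|w\|^2<\tfrac12(r+t_1)(1+\varepsilon)^2\le\tfrac12(r+t_2)\|w\|^2 ,
\]
that is, $w\in X$.

For (i), consider $\omega(z):=2f(z)/\|z\|^2$ on $\R^n\setminus\{0\}$. Its gradient is
\[
\nabla\omega(z)=2\big(\nabla f(z)-\omega(z)z\big)/\|z\|^2 .
\]
Where $t_0\le\omega\le t_2$, the locally Lipschitzian field $-\nabla\omega/\|\nabla\omega\|^2$ therefore has norm at most $\|z\|/(2c)$. Its trajectories decrease $\omega$ at unit speed and reach neither $0$ nor infinity in finite time. Hence each of $X_{t_1}\subset X_0\subset X_{t_2}$ deformation retracts onto $Y:=\{z\ne0\mid\omega(z)\le t_0\}$, and the inclusions between these sets are homotopy equivalences. It remains to show that $H_*(N)\to H_*(X_{t_1})$ is onto, and we may assume $Y\ne\emptyset$.

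Cover $X_{t_1}$ by the open sets
\[
U:=X_{t_1}\cap\{\|z\|<1+\varepsilon\},\qquad V:=X_{t_1}\cap\{\|z\|>1\},
\]
whose intersection is $N$. The flow of $-\nabla f_{t_1}$ preserves $X_{t_1}$. Since $\|\nabla f_{t_1}\|^2\ge c'|f_{t_1}|$ for some $c'>0$, this flow drives $f_{t_1}$ to $-\infty$ uniformly on compact subsets of $X_{t_1}$. It thus moves every cycle into $V$, and $H_*(V)\to H_*(X_{t_1})$ is onto.

Next, $Z:=\{f_{t_0}\le0\}=Y\cup\{0\}$ is contractible by Lemma~\ref{morse}(i). In particular, $Y$ meets the open unit ball $B$. Excision gives
\[
\widetilde H_q(Y)\cong H_{q+1}(Z,Y)\cong H_{q+1}(Z\cap B,Y\cap B).
\]
By naturality of the connecting homomorphism, $H_*(Y\cap B)\to H_*(Y)$ is onto. As $Y\cap B\subset U$, so is $H_*(U)\to H_*(X_{t_1})$.

Every class of $X_{t_1}$ now comes both from $U$ and from $V$. By the Mayer--Vietoris sequence it comes from $U\cap V=N$.
\end{proof}

We apply Lemma~\ref{shell} to the envelope $f$ of Proposition~\ref{model} in two ways, using \eqref{env2}. For $f$ itself,
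\begin{equation}\label{lim1}
(r,\alpha,\beta)=\Big(\frac{\rho}{1-\lambda\rho},\frac1{\kappa-\lambda},\frac1{\kappa+\lambda}\Big),\qquad 2\,\frac{r-\alpha}{r+\beta}-1\to\frac{\kappa\rho-3}{\kappa\rho+1}\ \text{ as }\lambda\downarrow0.
\end{equation}
For $-f$,
\begin{equation}\label{lim2}
(r,\alpha,\beta)=\Big(\frac1\lambda,\frac1{\kappa+\lambda},\frac1{\kappa-\lambda}\Big),\qquad 2\,\frac{r-\alpha}{r+\beta}-1=2\,\frac{\kappa-\lambda}{\kappa+\lambda}-1\to\frac{\kappa\rho-3}{\kappa\rho+1}\ \text{ as }\lambda\uparrow\frac1\rho.
\end{equation}

\section{Extremal Problems Generated by Spherical Codes}\label{codes}

Fix $\theta\ge1$ and put $s:=(\theta-3)/(\theta+1)\in[-1,1)$. Let $v_1,\dots,v_k$, with $k\ge2$, be unit vectors in $\R^n$ such that $\la v_i,v_l\ra\le s$ for $i\ne l$. Define
\[
w_{il}:=\frac{v_i-v_l}{1-\la v_i,v_l\ra},\qquad\psi_i(x):=\min_{l\ne i}\la w_{il},x\ra,\qquad\psi:=\max_i\psi_i .
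\]
The sets $\{\psi_i\ge0\}$ are the Voronoi cones of the code. They cover $\R^n$, the sets $\{\psi_i>0\}$ are pairwise disjoint, and $\psi=\psi_i$ on $\{\psi_i\ge0\}$. The normalization gives
\begin{equation}\label{w}
\la w_{il},v_i\ra=1,\qquad\|w_{il}\|^2=\frac2{1-\la v_i,v_l\ra}\le\frac2{1-s}=\frac{\theta+1}2 .
\end{equation}
Consider problem \eqref{prob} with $m=n$ and
\begin{equation}\label{data}
h(x):=-\frac\theta2\|x\|^2,\qquad F(x):=x,\qquad g(y):=\frac{\theta+1}2\|y\|^2-\psi(y)^2 .
\end{equation}
Its objective is $\varphi(x)=\frac12\|x\|^2-\psi(x)^2$.

\begin{proposition}\label{ex}
The function $g$ in \eqref{data} is convex and piecewise linear-quadratic. At $(\bar x,\bar u)=(0,0)$, the Aubin property and {\rm(I)} hold, the numbers $\kappa=1$ and $\rho=\theta$ are admissible, the point is of mountain-pass type, and $\mu=k-1$.
\end{proposition}
\begin{proof}
{\em Convexity.} The function $g$ is continuous and is quadratic on each of finitely many polyhedral cones covering $\R^n$. On $\{\psi_i>0\}$ it is the maximum of the forms $\frac{\theta+1}2\|y\|^2-\la w_{il},y\ra^2$, which are convex by \eqref{w}. Where $\psi=0$ it is differentiable. So along any line, $g$ consists of convex quadratic pieces and has no concave kinks. Hence $g$ is convex and satisfies (A1).

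{\em The graph of $\partial\varphi$.} If $\psi(x)=0$, then $\partial\varphi(x)=\{x\}$. If $\psi_i(x)>0$, then
\[
\partial\varphi(x)=x-2\psi(x)\operatorname{conv}\{w_{il}\mid\la w_{il},x\ra=\psi(x)\}.
\]
For an index $i$ and a nonempty set $J$ of indices $l\ne i$, let $p$ be the point of least norm in the affine hull of $\{w_{il}\mid l\in J\}$. Let $E$ be the orthogonal complement of the subspace parallel to this hull. Then $p\in E$, and \eqref{w} gives $\la p,v_i\ra=1$ and $1\le\|p\|^2\le(\theta+1)/2$. Thus $B:=I-2pp^T$, viewed as an operator on $E$, has one simple eigenvalue in $[-\theta,-1]$, and its other eigenvalues equal $1$. Define the subspace
\[
\Lambda_{i,J}:=\{(x,a)\mid x\in E,\ a-Bx\in E^\perp\}.
\]
We have $\|x\|\le\|Bx\|\le\|a\|$ on $\Lambda_{i,J}$.

These finitely many subspaces cover $\gph\partial\varphi$. Indeed, given $x$, choose $i$ with $\psi_i(x)\ge0$, and let $J$ be the set of indices attaining the minimum in $\psi_i(x)$. Then $x\in E$ and $\psi(x)=\la p,x\ra$, so $\partial\varphi(x)\subset Bx+E^\perp$.

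{\em The Aubin property.} Fix $\lambda\in(0,1/\theta)$. By \eqref{env}, the continuous mapping $\nabla e_\lambda\varphi$ is piecewise linear. The piece corresponding to $\Lambda_{i,J}$ equals $B(I+\lambda B)^{-1}$ on $E$ and $\lambda^{-1}I$ on $E^\perp$, so it has negative determinant. A piecewise linear mapping whose pieces have determinants of one nonzero sign is open \cite[Section~2.3]{Sch}.

Take $(x,a)\in\gph\partial\varphi$. By openness, for $a'$ near $a$ there is $(x',a')\in\gph\partial\varphi$ so close to $(x,a)$ that every $\Lambda_{i,J}$ containing it also contains $(x,a)$. Hence
\begin{equation}\label{one}
\|x'-x\|\le\|a'-a\|.
\end{equation}
Now let $a'$ be arbitrary. Consider the numbers $\sigma\in[0,1]$ for which $(\partial\varphi)^{-1}(a+\sigma(a'-a))$ meets $\mathbb B(x,\sigma\|a'-a\|)$. They form a closed set containing $0$, and by the local estimate its maximum is $1$. So \eqref{one} can be achieved for all $a'$. Since
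\[
(x,u)\in\SK(a,b)\iff a-\theta b\in\partial\varphi(x+b)\ \text{ and }\ u=a+\theta x,
\]
the Aubin property follows, and (I) holds by Proposition~\ref{psi}(i). The numbers $1$ and $\theta$ are admissible because $\|x\|\le\|a\|$ on $\gph\partial\varphi$ and $H=-\theta I$.

{\em The count.} By homogeneity, $d^2g(0,0)=2g$. Therefore
\[
\mathcal D=\{\varphi<0\}=\bigcup_{i=1}^k\big\{x\ \big|\ \psi_i(x)>\|x\|/\sqrt2\big\}.
\]
These $k$ sets are open, convex, and pairwise disjoint, and the $i$th contains $v_i$. So the point is of mountain-pass type, and Proposition~\ref{model} with Lemma~\ref{hom} gives $\mu=\dim\widetilde H_0(\mathcal D)=k-1$.
\end{proof}

The smallest example with branching has $n=2$, $\theta=5/3$, and three vectors at angles of $120^\circ$. Its objective is invariant under rotation by $120^\circ$ and equals
\[
\varphi(x)=\tfrac12\|x\|^2-\big(x_1-|x_2|/\sqrt3\big)^2\quad\text{for }|x_2|\le\sqrt3\,x_1 .
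\]

\section{Sharp Conditions for Lipschitzian Stability of KKT Systems}\label{main}

We begin with the threshold, which involves no restriction on the dimension or on the type of the KKT point.

\begin{theorem}\label{thm1}
Let $\SK$ have the Aubin property at the origin for $(\bar x,\bar u)$, and let {\rm(I)} hold, as it does under {\rm(A1)}. If $\kappa\rho<5/3$ for some admissible $\kappa,\rho$, then $(\bar x,\bar u)$ is strongly regular.

The constant is optimal. For every $n\ge2$, there is a problem with piecewise linear-quadratic $g$ that satisfies the Aubin property and {\rm(I)}, has admissible $\kappa,\rho$ with $\kappa\rho=5/3$, and has $\mu=2$. Moreover, $\rho\operatorname{lip}\SK$ can be made arbitrarily close to $5/3$ in such a problem.
\end{theorem}
\begin{proof}
Enlarging $\kappa$ if necessary, we may assume $1\le\kappa\rho<5/3$. Suppose that $\mu\ge2$, and choose $s$ with
\[
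\frac{\kappa\rho-3}{\kappa\rho+1}<s<-\frac12 .
\]
By \eqref{lim1}, Lemma~\ref{shell} applies with this $s$ to $f=e_\lambda\varphi_0$ for small $\lambda$. Let $N\subset X$ be the resulting sets. By Lemma~\ref{hom}, we have $j\ge1$ and $\dim\widetilde H^{j-1}(X)=\mu\ge2$. By Lemma~\ref{shell}(i), the restriction $H^*(X)\to H^*(N)$ is injective.

Fix a point of $N$ and identify $\widetilde H^*$ with the classes that vanish at this point, so that $H^*(N)=\mathbb Z_2\cdot1\oplus\widetilde H^*(N)$. Choose linearly independent classes $\xi,\eta\in\widetilde H^{j-1}(N)$ that are restrictions of classes on $X$.

Let $\pi_1,\pi_2,\pi_3\colon N^3\to N$ be the projections, and put
\[
O_{il}:=\{(x_1,x_2,x_3)\in N^3\mid\cos(x_i,x_l)>s\}.
\]
Among any three unit vectors, two have inner product at least $-1/2$, since the squared norm of their sum is nonnegative. Hence the open sets $O_{12},O_{23},O_{31}$ cover $N^3$.

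By Lemma~\ref{shell}(ii), the restrictions of $\pi_i$ and $\pi_l$ to $O_{il}$ are homotopic as mappings into $X$. For $\zeta\in\{\xi,\eta\}$, the class $\pi_i^*\zeta+\pi_l^*\zeta$ therefore vanishes on $O_{il}$ and lifts to $H^*(N^3,O_{il})$. A product of three such classes, one for each set of the cover, lifts to $H^*(N^3,N^3)=0$. Thus
\begin{equation}\label{cup}
(\pi_1^*\xi+\pi_2^*\xi)\smile(\pi_2^*\eta+\pi_3^*\eta)\smile(\pi_3^*\xi+\pi_1^*\xi)=0 .
\end{equation}
Over a field, the cross product embeds $H^*(N)^{\otimes3}$ in $H^*(N^3)$. Six of the eight terms in the expansion of \eqref{cup} have $1$ as a tensor factor. The component of the left-hand side in $\widetilde H^*(N)^{\otimes3}$ is the sum of the other two,
\[
\xi\otimes\eta\otimes\xi+\xi\otimes\xi\otimes\eta .
\]
This is nonzero because $\xi$ and $\eta$ are independent. The contradiction proves $\mu=1$.

For optimality, apply Proposition~\ref{ex} with $\theta=5/3$, $s=-1/2$, and three coplanar unit vectors at angles of $120^\circ$. To obtain the last assertion, replace $F$ and $g$ in \eqref{data} by $\gamma F$ and $g(\cdot/\gamma)$ with $\gamma>0$. This changes neither $\mu$ nor the admissibility of $\kappa=1$ and $\rho=\theta$. The new KKT points are given by
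\[
x=y-b/\gamma,\qquad u=(a+\theta x)/\gamma,\qquad y\in(\partial\varphi)^{-1}(a-\theta b/\gamma).
\]
By \eqref{one}, $\operatorname{lip}\SK\le1+O(1/\gamma)$ as $\gamma\to\infty$. Also $\rho\operatorname{lip}\SK\ge5/3$ by the first part of the theorem.
\end{proof}

Above the threshold, the problems of Section~\ref{codes} are the worst possible in two settings.

\begin{theorem}\label{thm2}
Let $\theta\ge1$. Assume the Aubin property and {\rm(I)}, and let $\kappa\rho\le\theta$ for some admissible $\kappa,\rho$. If $n\le3$, or if $(\bar x,\bar u)$ is of mountain-pass type, then
\begin{equation}\label{bound}
\mu\le M\Big(n,\frac{\theta-3}{\theta+1}\Big)-1 .
\end{equation}
For every $n\ge1$ and $\theta\ge1$, equality holds at a point of mountain-pass type of a problem with piecewise linear-quadratic $g$ that satisfies these assumptions.
\end{theorem}
\begin{proof}
Enlarge $\kappa$ so that $\kappa\rho=\theta$, and put $s_0:=(\theta-3)/(\theta+1)$. Let $j$ be the index of the model $f=e_\lambda\varphi_0$. At a point of mountain-pass type, $\widetilde H_0(\mathcal D)\ne0$, so $j=1$ by Proposition~\ref{model} and Lemma~\ref{hom}. If $n\le3$, then $j\in\{0,1,n-1,n\}$. We treat these four values.

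If $j=0$ or $j=n$, then Lemma~\ref{hom} applied to $f$ or to $-f$ gives $\mu=1$. This satisfies \eqref{bound}, since $M(n,s_0)\ge2$.

Let $j=1$ and $s>s_0$. By \eqref{lim1}, Lemma~\ref{shell} applies to $f$ for small $\lambda$. The set $X$ has $\mu+1$ path components by Lemma~\ref{hom}, and each of them meets $N$. Pick one point of $N$ in each component. By Lemma~\ref{shell}(ii), any two of these points satisfy $\cos(x,y)\le s$. Normalizing them and letting $s\downarrow s_0$ yields, by compactness, $\mu+1$ unit vectors with pairwise inner products at most $s_0$. This is \eqref{bound}.

If $j=n-1$, then $-f$ has index $1$, and the same argument applies to $-f$ with \eqref{lim2} in place of \eqref{lim1}.

Finally, Proposition~\ref{ex} applied to a code of maximal size gives equality.
\end{proof}

Known values of $M(n,s)$ now give explicit sharp bounds. We use Rankin's formulas $M(n,s)=\min\{n+1,\lfloor1-1/s\rfloor\}$ for $-1\le s<0$ and $M(n,0)=2n$ \cite{Ran}, together with the known kissing numbers $M(n,1/2)$ \cite{CS,Mus}.

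\begin{corollary}
Among points of mountain-pass type satisfying the Aubin property, {\rm(I)}, and $\kappa\rho\le\theta$ for some admissible $\kappa,\rho$, the largest branching number equals:

{\bf(i)} $\min\big\{n,\big\lfloor\frac{\theta+1}{3-\theta}\big\rfloor\big\}$ for $1\le\theta<3$;

{\bf(ii)} $2n-1$ for $\theta=3$;

{\bf(iii)} $5$, $11$, $23$, $239$, and $196559$ for $\theta=7$ and $n=2,3,4,8,24$, respectively.

For $n\le3$, the same values are the maxima without the mountain-pass restriction.
\end{corollary}

For $n\ge4$, some restriction on the type of the point is needed in \eqref{bound}. The separable sum of two problems \eqref{data} with $k=3$ and $\theta=5/3$, in dimensions $2$ and $n-2$, has $\kappa\rho=5/3$. Its solution sets are products, so $\mu=4$, whereas $M(n,-1/2)-1=2$.

Our last theorem shows that (A2) prevents branching altogether.

\begin{theorem}\label{thm3}
Let $\SK$ have the Aubin property at the origin for $(\bar x,\bar u)$, and let {\rm(I)} and {\rm(A2)} hold. Then $(\bar x,\bar u)$ is strongly regular. In particular, under {\rm(A1)} and {\rm(A2)}, the Aubin property and strong regularity are equivalent whether or not $\bar x$ is a local minimizer.
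\end{theorem}
\begin{proof}
For $V\in\mathcal JP(\bar z)$ and $y=Vd$, assumption (A2) and the Cauchy--Schwarz inequality give
\[
\la d,Vd\ra^2=\la d,y\ra^2\le\la d,\overline Wd\ra\,\la y,\overline W^\dagger y\ra\le\la d,\overline Wd\ra\,\la d,Vd\ra .
\]
Hence $V\preceq\overline W$. In particular, $\overline W$ is an extreme point of $\mathcal JP(\bar z)$.

Consider the augmented Lagrangian $\Theta(x,u):=h(x)+e_1g(F(x)+u)-\frac12\|u\|^2$. We have $\nabla\Theta(x,u)=(a,-b)$, where $(a,b)=\Psi(x,F(x)+u)$. So $\nabla\Theta$ has property (R) near $(\bar x,\bar u)$, and it suffices to prove that it is injective there. By Lemma~\ref{deg}(ii), almost everywhere near this point $\nabla^2\Theta$ has a fixed index $\nu$ and a uniformly bounded inverse. Wherever $P$ is differentiable at $z=F(x)+u$, we have $\nabla^2\Theta(x,u)=K(\nabla P(z))+o(1)$ as $(x,u)\to(\bar x,\bar u)$, with
\[
K(U):=\begin{pmatrix}H+A^TA&A^T\\A&0\end{pmatrix}-\begin{pmatrix}A^T\\I\end{pmatrix}U\begin{pmatrix}A&I\end{pmatrix}.
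\]

The generalized Jacobian is unchanged if the sequences defining it avoid a given null set \cite{War}. The extreme point $\overline W$ is therefore a limit of Jacobians $\nabla P(z_k)$ with $z_k\to\bar z$ taken from any prescribed set of full measure. By Fubini's theorem in the variables $(x,z)$, the matrix $K(\overline W)$ is then a limit of Hessians of index $\nu$ with uniformly bounded inverses. So it is nonsingular and has index $\nu$. Since $K$ reverses the semidefinite order, we also have $\nabla^2\Theta\succeq K(\overline W)-o(1)I$ almost everywhere near $(\bar x,\bar u)$.

Use coordinates $(\xi,\eta)$ in the positive and negative spectral subspaces of $K(\overline W)$, so that $\eta$ ranges over a space of dimension $\nu$. Near the reference point, $\nabla^2_{\xi\xi}\Theta\succeq cI$ almost everywhere for some $c>0$. The Schur complement
\[
\Sigma:=\nabla^2_{\eta\eta}\Theta-\nabla^2_{\eta\xi}\Theta\,(\nabla^2_{\xi\xi}\Theta)^{-1}\nabla^2_{\xi\eta}\Theta
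\]
has $\nu$ negative eigenvalues by additivity of inertia. Its inverse is a block of $(\nabla^2\Theta)^{-1}$. Hence $\Sigma\preceq-c'I$ almost everywhere for some $c'>0$.

As $\Theta$ is strongly convex in $\xi$, the mapping $T(\xi,\eta):=(\nabla_\xi\Theta(\xi,\eta),\eta)$ is a local bi-Lipschitz homeomorphism. We can write $\nabla\Theta\circ T^{-1}(p,\eta)=(p,\phi(p,\eta))$, where $\phi$ is Lipschitzian and $\nabla_\eta\phi=\Sigma\circ T^{-1}$ almost everywhere. Mollifying $\phi$ and integrating along segments gives, on a small ball,
\[
\la\phi(p,\eta)-\phi(p,\eta'),\eta-\eta'\ra\le-c'\|\eta-\eta'\|^2 .
\]
Thus $\nabla\Theta$ is locally injective and $\mu=1$. The final assertion follows from Proposition~\ref{psi}(i).
\end{proof}

Consequently, the functions $g$ in \eqref{data} with $k\ge3$ satisfy (A1) but violate (A2).

\section{Concluding Remarks and Future Research}\label{concl}

Under (A1), the local minimality assumed in \cite{MTW} is not needed for the equivalence of the Aubin property and strong regularity if either (A2) holds or $\kappa\rho<5/3$. With neither condition, the equivalence fails already at $\kappa\rho=5/3$. At points of mountain-pass type, and at all points when $n\le3$, finding the worst branching number is the same problem as finding optimal spherical codes.

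Two questions remain open here. First, all our upper bounds assume (I), and we do not know whether it can be removed for arbitrary convex $g$. This question is close to \cite[Conjecture~4.7]{DMN}. Second, for $n\ge4$ and indices $2\le j\le n-2$, Theorem~\ref{thm1} applies below $5/3$, but we have not determined the largest branching number from $5/3$ on.

\end{document}
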